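# A sparse discretization of variational problems under generalized convexity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carlier and Dupuis discretize variational problems over $b$-convex functions by imposing $N^2$ pairwise constraints on $N$ points of a bounded convex domain of $\mathbb R^d$. We show that $(d+1+o(1))N$ of these constraints, selected from the domain and the points alone, suffice for convergence. This holds for equidistributed points, for semiconvex $b(x,y)$ whose gradient in $x$ grows linearly in $y$, and for continuous Lagrangians of quadratic growth, up to subsequences if the minimizer is not unique. The constant $d+1$ cannot be lowered, even for ordinary convexity.

Under the hypotheses of Figalli, Kim and McCann, and for smooth uniformly convex Lagrangians, $(d+1+\varepsilon)N$ constraints give an error $O(\varepsilon^{-4}h)$ on the value, where $h$ is the mesh size. The same bound holds for the squared $L^2$ errors on the solution and its gradient. On uniform grids, the order $h$ for the value cannot be improved by keeping all the constraints.

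**Keywords:** principal-agent problem, $b$-convexity constraint, sparsification, point clouds, error estimates.

**Mathematics subject classification:** 49M25, 65K15, 90C25.

## 1 Introduction

In the screening model of Rochet and Choné [14], an integral functional is minimized among convex functions. When the valuation $b(x,y)$ of a product $y$ by an agent $x$ is not bilinear, convexity is replaced by $b$-convexity. Figalli, Kim and McCann [7] determined when the resulting problem is still a convex program. In both cases the constraint is nonlocal, and direct discretizations on $N$ points, such as those of [5] and [6], involve of the order of $N^2$ inequalities.

For ordinary convexity, several ways of reducing this cost are known. Aguilera and Morin [1] use $O(N)$ semidefinite constraints. Oberman [13] and Mérigot and Oudet [11] test convexity along lines, as do the two-scale methods of Li and Nochetto [9] for convex envelopes. On planar grids, the adaptive stencils of Mirebeau [12] involve $O(N\ln^2N)$ inequalities on average over grid orientations. In the statistical setting of convex regression, Senapati and Blanchet [15] preserve the convergence rate with a subquadratic, but superlinear, number of pairwise constraints.

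For $b$-convexity, Carlier and Dupuis [2] attach a value $u_i$ and a gradient $q_i$ to each point $x_i$ and require

$$u_i-u_j\ge \Gamma_b(x_i,x_j,q_j) \tag{1.1}$$

for all pairs $(i,j)$, with $\Gamma_b$ as in section 2; see also [3] for an algorithm for finitely many types. Their convergence theorem [2, Theorem 6.5] concerns quadratic Lagrangians and a class of valuations $x\cdot y+f(x)g(y)$ with $g$ Lipschitz. It gives local convergence, without a rate, whenever the points become equidistributed. They identify the $N^2$ constraints as the main drawback of their method, and they reduce this number to $O(N)$ in dimension one [2, Remark 7.2].

We keep their unknowns and their objective, and discard all but a few of the constraints (1.1). The selection does not depend on $b$ or on the Lagrangian. We prove three results.

- With $(d+1+o(1))N$ constraints, the values converge, and the discrete solutions and gradients converge in $L^2$ on the whole domain (Theorem 4.2). Only continuity, semiconvexity and growth conditions are needed, provided one passes to subsequences when the minimizer is not unique. This contains [2, Theorem 6.5].
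- Under the hypotheses of [7], which include a bounded product set, and for smooth uniformly convex Lagrangians, $(d+1+\varepsilon)N$ constraints give an error $O(\varepsilon^{-4}h)$ (Theorem 5.3). No regularity of the minimizer is assumed in that case. The estimate extends to unbounded product sets and to the valuations of [2], provided the minimizer is Lipschitz, it satisfies the interior bound (2.3), and the discrete gradients are bounded accordingly.
- The constant $d+1$, which is the number of unknowns per point, is optimal already for $b(x,y)=x\cdot y$. On well-separated points, so is the order $h$ for the value (Theorem 6.1).

These results concern the size and accuracy of the discrete problem. We do not estimate the number of iterations needed to solve it.

A budget of $O(N)$ constraints allows all comparisons among about $\sqrt N$ points, that is, on a net of spacing $\sqrt h$. Such a net determines gradients only to order $\sqrt h$. But it determines values to order $h$ on average, and only values enter the first variation after an integration by parts. A finer net with local constraints makes this integration by parts possible. The remaining points are arranged in chains, in which one constraint serves two points at once. We also need a quantitative form of the interior regularity theorem of Caffarelli and Lions and of McCann, Rankin and Zhang [10], which we prove by their comparison method.

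Section 2 contains the assumptions and two estimates for the continuous problem. The constraints are selected in section 3. Convergence is proved in section 4, the error estimate in section 5, and optimality in section 6.

## 2 The continuous problem

### 2.1 Assumptions

Let $X\subset\mathbb R^d$ be bounded, open and convex, and let $Y\subset\mathbb R^d$ be closed and nonempty. Set $\delta(x):=\operatorname{dist}(x,\partial X)$ and $X_t:=\{x\in X:\delta(x)>t\}$, so that $|X\setminus X_t|\le Ct$. Balls are closed.

A *contract* with product $y\in Y$ is a function $\phi=b(\cdot,y)-\pi$, where $\pi\in\mathbb R$. It *supports* $u$ at $x$ if $\phi\le u$ and $\phi(x)=u(x)$. A function is *$b$-convex* if it is supported by a contract at every point of $X$. Let $K_b$ be the set of $b$-convex functions in $H^1(X)$. We consider

$$\inf_{u\in K_b}J(u),\qquad J(u):=\int_X L(x,u,\nabla u)\,dx. \tag{2.1}$$

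The following two conditions are assumed throughout, for some $\Lambda\ge1$.

**(H1)** The functions $b$ and $\partial_xb$ are continuous on $\overline X\times Y$, each $b(\cdot,y)+\frac\Lambda2|\cdot|^2$ is convex, and
$$\Lambda^{-1}|y|-\Lambda\le|\partial_xb(x,y)|\le\Lambda(1+|y|).$$

**(L1)** $L$ is continuous on $\overline X\times\mathbb R\times\mathbb R^d$, and
$$\Lambda^{-1}(u^2+|q|^2)-\Lambda\le L(x,u,q)\le\Lambda(1+u^2+|q|^2).$$

We write $\hat u:=u+\frac\Lambda2|\cdot|^2$, which is convex when $u$ is $b$-convex. Existence of a minimizer will follow from Theorem 4.2. The next three conditions serve only for uniqueness and for the error estimate.

**(H2)** For each $x\in\overline X$, the map $\partial_xb(x,\cdot)$ is a bijection from $Y$ onto a convex set, with inverse $y_b(x,\cdot)$. For each $x'\in\overline X$, the function
$$\Gamma_b(x',x,q):=b(x',y_b(x,q))-b(x,y_b(x,q))$$
is convex in $q$.

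**(H3)** $b$ is $C^3$ near $\overline X\times Y$. For each compact $Y'\subset Y$, the maps $\partial_xb(x,\cdot)$ on $Y'$ and $\partial_yb(\cdot,y)$ on $\overline X$ are bi-Lipschitz, uniformly in $x\in\overline X$ and $y\in Y'$. For all $y,y'\in Y$, the set $\partial_yb(X,y)$ is convex, and $b(x,y')-b(x,y)$ is a convex function of the variable $\partial_yb(x,y)$.

**(L2)** $L$, $\partial_uL$ and $\partial_qL$ are Lipschitz on bounded sets, and $L-\frac1{2\Lambda}(u^2+|q|^2)$ is convex in $(u,q)$.

The setting of [2, Theorem 6.5] satisfies (H1), (H2) and (L1); see [2, section 4.1], whose formulas (4.4) and (4.6) give the growth condition. The scalar product satisfies (H1)–(H3) for every closed convex $Y$.

Conditions (H1)–(H3) also follow from the hypotheses of [7]: a bounded product domain with closure $Y$, $b\in C^4$, bi-twist, bi-convexity and nonnegative cross-curvature. The convexity statements in (H2) and (H3) are then [7, Proposition 4.3] and [10, Lemma 7(i)].

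Under (H2), a convex combination of two contracts lies above the contract that has the same value and gradient at a given point. Hence $K_b$ is convex, and the minimizer is unique if $L$ is strictly convex in $(u,q)$. If (L2) also holds and the minimizer $\bar u$ is Lipschitz, then

$$\int_X\tau\,(v-\bar u)+\sigma\cdot\nabla(v-\bar u)\ge0\quad\text{for all Lipschitz }v\in K_b, \tag{2.2}$$

where $\tau:=\partial_uL(x,\bar u,\nabla\bar u)$ and $\sigma:=\partial_qL(x,\bar u,\nabla\bar u)$ are bounded.

### 2.2 Second differences of convex functions

A convex $M$-Lipschitz function $F$ on a convex set extends to $\mathbb R^d$, with the same properties, by the formula $\inf_\zeta\{F(\zeta)+M|\cdot-\zeta|\}$. We use this extension freely.

**Lemma 2.1.** *Let $F:\mathbb R^d\to\mathbb R$ be convex and $M$-Lipschitz, let $a_1,\dots,a_d>0$, and set*
$$G(\xi):=\sum_{m=1}^d\big[F(\xi+2da_me_m)+F(\xi-2da_me_m)-2F(\xi)\big].$$

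1. *If $p\in\partial F(\xi)$ and $|\zeta_m-\xi_m|\le2a_m$ for all $m$, then $0\le F(\zeta)-F(\xi)-p\cdot(\zeta-\xi)\le G(\xi)$.*
2. *If $\Pi$ is a coordinate box with sides $l_m$, then $\int_\Pi G\le CM|\Pi|\sum_ma_m^2/l_m$.*
3. *For $t>0$, $\int_X\operatorname{diam}\partial F(B(x,t))\,dx\le CMt$.*

*Proof.* The function of $\zeta$ in 1 is convex and nonnegative. Its values at the points $\xi\pm2da_me_m$ add up to $G(\xi)$, and $\zeta$ lies in the convex hull of these points. This proves 1.

For a convex $M$-Lipschitz function $f$ on $\mathbb R$,
$$\int_{\mathbb R}[f(s+a)+f(s-a)-2f(s)]\,ds=a^2f''(\mathbb R)\le2Ma^2,$$
and 2 follows by Fubini's theorem.

For 3, take $a_m=t$. If $p\in\partial F(x)$ and $p'\in\partial F(B(x,t))$, then 1 gives $t|p'-p|\le G(x)$. Now apply 2 to a box containing $X$. □

### 2.3 An interior estimate

Interior $C^{1,1}$ regularity for principal-agent problems is proved in [10], which extends unpublished work of Caffarelli and Lions. We need the dependence of the bound on $\delta$. The proof follows their strategy, and the bound (2.5) goes back to [4].

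**Proposition 2.2.** *Assume (H2), (H3) and (L2), and let $\bar u$ be a Lipschitz minimizer of (2.1). Then*

$$\bar u\in C^{1,1}_{\rm loc}(X)\quad\text{and}\quad|D^2\bar u|\le C/\delta\ \text{ a.e. in }X. \tag{2.3}$$

*Proof.* Let $Y'$ be the set of $y\in Y$ such that $|\partial_xb(x,y)|\le\operatorname{Lip}\bar u$ for some $x\in\overline X$. It is compact by (H1), and it contains the products of all contracts supporting $\bar u$.

Fix $x_0\in X$, write $\delta=\delta(x_0)$, and let $r:=|x_1-x_0|\le c_0\delta$, with $c_0$ small. Let $\phi_0,\phi_1$ support $\bar u$ at $x_0,x_1$, with products $y_0,y_1$. Set $\psi:=\phi_1-\phi_0$ and $M:=\psi(x_1)-\psi(x_0)$. Since $\psi(x_0)\le0$, we have $0\le(\bar u-\phi_0)(x_1)\le M$. We claim that $M\le Cr^2/\delta$, and we may assume $M>0$.

By (H2), there is a contract $\phi\le\frac12(\phi_0+\phi_1)+M$, with equality at $x_0$ and with product $y\in Y'$. Since $\bar u\ge\max(\phi_0,\phi_1)$, the function $w:=\phi-\bar u$ satisfies
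$$w\le M-|\psi|/2,\qquad w(x_0)\ge M/2.$$

Let $D:=\{x\in X:w(x)>0\}$. In the bi-Lipschitz coordinates $\partial_yb(\cdot,y)$, the domain is convex, $w$ is concave, and $x_0$ is at distance at least $c\delta$ from the boundary. Shrinking $D$ by the factor $\frac12$ about $x_0$ in these coordinates shows that

$$D':=\{x\in X_{c\delta}:w(x)\ge M/4\}\quad\text{satisfies}\quad|D'|\ge c|D|. \tag{2.4}$$

In the same coordinates, the cone with vertex $x_0$ over $\partial X\cap\{w>0\}$ lies in $D$, apart from its base. Hence

$$\mathcal H^{d-1}(\partial X\cap\{w>0\})\le C|D|/\delta. \tag{2.5}$$

By (H3), $|\nabla\psi|$ is comparable to $|y_1-y_0|$ and $|D^2\psi|\le C|y_1-y_0|$. In particular $|y_1-y_0|\ge cM/r$. Choose a large constant $K$, and then $c_0$ small. For each $x\in D'$ there is then an index $m$ such that $x+Kre_m\in X$ and $|\psi(x+Kre_m)-\psi(x)|\ge4M$. As $|\psi(x)|\le2M$, it follows that $w(x+Kre_m)\le0$. Integrating along these segments and using (2.4), we get

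$$M^2|D|\le Cr^2\int_X|\nabla w_+|^2. \tag{2.6}$$

The field $\sigma_\phi:=\partial_qL(x,\bar u,\nabla\phi)$ is bounded and Lipschitz, with uniform constants, and $(\sigma_\phi-\sigma)\cdot\nabla w\ge\Lambda^{-1}|\nabla w|^2$. Take $v=\max(\bar u,\phi)$ in (2.2), integrate by parts, and use (2.5):
$$\Lambda^{-1}\int_X|\nabla w_+|^2\le\int_X\sigma_\phi\cdot\nabla w_++\tau w_+\le C\int_Xw_++C\int_{\partial X}w_+\le\frac{CM|D|}\delta.$$
Together with (2.6), this proves the claim.

Since $D^2\phi_0$ is bounded, $\bar u$ differs on $B(x_0,c_0\delta)$ from an affine function by at most $C|x-x_0|^2/\delta$. This holds for every $x_0$, which gives (2.3). □

## 3 Discretization

### 3.1 Point clouds and discrete problems

A *cloud of mesh $h$* consists of nodes $x_1,\dots,x_N\in X$ and a measurable partition of $X$ into sets $V_i\subset B(x_i,h)$ of measure $|X|/N$. We identify nodes with their indices and write $i(x)=i$ for $x\in V_i$. Comparing volumes gives

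$$Nh^d\ge c,\qquad\#\{i:x_i\in B(x,t)\}\le CNt^d\quad\text{for }t\ge h. \tag{3.1}$$

A uniform grid in a box has mesh $O(N^{-1/d})$. The next lemma shows that the hypothesis of [2] on the points amounts to $h\to0$. It is an instance of known results on the $\infty$-Wasserstein distance [8].

**Lemma 3.1.** *Suppose that the empirical measures of a sequence of finite subsets of $X$, normalized to have mass $|X|$, converge weakly-∗ to Lebesgue measure on $X$. Then these sets are clouds whose mesh tends to $0$.*

*Proof.* Fix a small $t>0$. For a nonempty set $F$ of nodes, let $F_r:=\{x\in X:\operatorname{dist}(x,F)\le r\}$. Apply the max-flow min-cut theorem to the finite partition of $X$ generated by the balls $B(x_i,3t)$. It shows that mesh $3t$ is admissible as soon as $|X|\,\#F/N\le|F_{3t}|$ for all $F$.

This is clear if $F_{3t}=X$. Otherwise some point of $X$ is at distance $2t$ from $F$, so $|F_{3t}|\ge|F_t|+ct^d$. The functions $(1-\operatorname{dist}(\cdot,F)/t)_+$ are equicontinuous, so $|X|\,\#F/N\le|F_t|+o(1)$ uniformly in $F$. The condition therefore holds eventually. □

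The discrete unknowns are contracts $\phi_1,\dots,\phi_N$. Put $u_i:=\phi_i(x_i)$ and $q_i:=\nabla\phi_i(x_i)$, and define $u^h(x):=u_{i(x)}$ and $q^h(x):=q_{i(x)}$. For a set $E$ of ordered pairs, consider

$$m^h(E):=\min\Big\{\frac{|X|}N\sum_{i=1}^NL(x_i,u_i,q_i)\ :\ \phi_i(x_i)\ge\phi_j(x_i)\ \text{ for all }(i,j)\in E\Big\}. \tag{3.2}$$

The minimum is attained, by (H1) and (L1). Under (H2), the constraint $(i,j)$ is exactly (1.1). When $E$ contains all pairs, (3.2) is thus the problem of [2].

Let $\ell_i$ be the affine function tangent to $\hat\phi_i$ at $x_i$. Its slope is $p_i:=q_i+\Lambda x_i$. The constraint $(i,j)$ implies $\ell_i(x_i)\ge\ell_j(x_i)$. We call $i$ and $j$ *linked* if $i=j$ or if both $(i,j)$ and $(j,i)$ are imposed. In that case

$$0\le(\ell_i-\ell_j)(x_i)\le(p_i-p_j)\cdot(x_i-x_j). \tag{3.3}$$

### 3.2 A sparse set of constraints

Fix an integer $k\ge1$ and set
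$$\rho:=k^2h,\qquad H:=\sqrt\rho.$$
We use a large constant $A\ge4+\sqrt d$, depending only on $d$. We always assume $\rho\le\rho_0$, with $\rho_0$ small and depending only on $X$. From now on, constants never depend on the cloud, on $k$ or on $E$.

**Two nets.** Let $S$ be a maximal set of nodes with mutual distances greater than $\rho$. For $x\in\overline X$, let $s(x)$ be the nearest element of $S$, with ties broken by index. Then $|x_{s(x)}-x|\le2\rho$. Similarly, let $Z_0$ be a maximal set of nodes with mutual distances greater than $H$. Every point of $\overline X$ is within $2H$ of $Z_0$.

**Refinement near the boundary.** Cover $\overline X$ by the images of finitely many charts which, in suitable orthonormal coordinates, have the form
$$\Phi:\Sigma\times[0,T]\to\overline X,\qquad\Phi(\xi',\xi_d)=(\xi',\eta(\xi')+\xi_d),\qquad c\,\xi_d\le\delta(\Phi(\xi))\le\xi_d.$$
Here $\Sigma$ is a cube of $\mathbb R^{d-1}$ and $\eta$ is convex and Lipschitz.

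To obtain these charts, fix $o\in X$. Given $x\in\overline X$, choose coordinates in which $x\in o-\mathbb R_+e_d$, and let $\eta$ describe the lower boundary of $X$ over a small cube centered at $o'$. Choose $T$ so that $\Phi(o',T)$ is a point of $X$ above $o$, and shrink $\Sigma$ until $\Phi(\Sigma\times\{T\})\subset X$. The image is a neighborhood of $x$ in $\overline X$, and the lower bound on $\delta$ follows from its concavity.

In each chart, and for each $t\in\{T,T/2,T/4,\dots\}$ with $t\ge\rho$, consider the box $\Pi_t:=\Sigma\times[t/2,t]$, with sides $l_1,\dots,l_d$. Divide it into congruent *cells* by cutting its $m$-th side into
$$n_m:=\big\lceil t^{-\gamma}\sqrt{l_m/\rho}\,\big\rceil$$
equal parts, where $\gamma:=1/(4d)$. The sides $a_m$ of these cells satisfy

$$a_m^2/l_m\le\rho\,t^{2\gamma}, \tag{3.4}$$

and the images of all the cells cover $X_\rho$. For each vertex $v$ of a cell, choose a node $z(v)$ within $h$ of $\Phi(v)$. Let $Z$ consist of these nodes together with $Z_0$.

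**Links.** We link:

- (E1) any two nodes of $Z$;
- (E2) any two nodes of $S$ at distance at most $6A\rho$;
- (E3) any $s\in S$ and $z\in Z_0$ at distance at most $6H$;
- (E4) $s(\Phi(\xi))$ and $z(v)$, whenever $\xi$ belongs to a cell with vertex $v$;
- (E5) any node and any $z\in Z_0$ at distance at most $k^{-1/d}H$.

**Chains.** Call a node *inner* if it lies in $X_{A\rho}$. Partition $\mathbb R^d$ into half-open cubes of side $kh$. In each cube containing inner nodes, start at one of them. Move to an unvisited inner node of the cube at distance at least $h$ from the current one, and repeat as long as possible. Cut this path into *chains* of $k$ consecutive nodes, the last one possibly shorter. Each unvisited inner node forms a chain by itself.

Every inner node $j$ is given $d+1$ *targets*. Choose unit vectors $\nu_0,\dots,\nu_d$ forming a regular simplex centered at $0$, with $\nu_0$ pointing from $x_j$ to the successor $j^+$ of $j$ in its chain, if there is one. The $m$-th target is $s(x_j+A\rho\nu_m)$, except that the $0$-th target is $j^+$ when $j^+$ exists. We impose:

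- (E6) the constraint $(i,j)$ for each target $i$ of each inner node $j$;
- (E7) the constraint $(j,s(x_j))$ for the first node $j$ of each chain.

Let $E_k$ be the set of constraints (E1)–(E7). It is built from $X$, the cloud and $k$ only.

**Lemma 3.2.** *We have $\#E_k\le(d+1+C/k)N$, where $C$ depends only on $X$.*

*Proof.* Since $t\ge\rho$, we have $n_m+1\le Ct^{-\gamma}\sqrt{l_m/\rho}$. So the cells of $\Pi_t$ have at most $C\rho^{-d/2}t^{1/4}$ vertices in total. Summing over $t$ gives $\#Z\le C\rho^{-d/2}$. As $\#S\le C\rho^{-d}$, the families (E1)–(E3) contain at most $C\rho^{-d}$ links.

The cells of $\Pi_t$ can be cut into at most $\prod_m(n_m+l_m/\rho)\le C\rho^{-d}t^{1/4}$ boxes with sides at most $\rho$. On each of these, $s\circ\Phi$ takes a bounded number of values. So (E4) also contains at most $C\rho^{-d}$ links. By (3.1), $\rho^{-d}\le CN/k$.

Since $k^{-1/d}H\ge\sqrt h\ge h$, (3.1) bounds the size of (E5) by $CH^{-d}\cdot NH^d/k$.

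In each cube, the unvisited inner nodes lie within $h$ of the end of the path. The number of chains, and so the size of (E7), is therefore at most
$$N/k+C(kh)^{-d}(1+Nh^d)\le CN/k.$$
Finally, (E6) has at most $(d+1)N$ elements. □

### 3.3 Control along the chains

Given contracts satisfying the constraints of $E_k$, define

$$U:=\max_{z\in Z}\phi_z,\qquad\omega(x):=\max\{|p_s-p_{s'}|:\ s,s'\in S,\ x_s,x_{s'}\in B(x,2A\rho)\}. \tag{3.5}$$

The function $U$ is Lipschitz and $b$-convex. By (E1), $U(x_z)=u_z$ and $p_z\in\partial\hat U(x_z)$ for $z\in Z$. By (E2) and (3.3), for $s,s'$ as in (3.5),

$$|\ell_s-\ell_{s'}|\le8A\rho\,\omega(x)\quad\text{on }B(x,2A\rho). \tag{3.6}$$

**Lemma 3.3.** *For $x\in X_{2A\rho}$ and $i=i(x)$,*
$$|(\ell_i-\ell_{s(x)})(x_i)|\le C\rho\,\omega(x),\qquad|p_i-p_{s(x)}|\le Ck^2\omega(x).$$

*Proof.* The node $i$ is inner. The nodes $s(x_j+A\rho\nu_m)$ and $s(x_j)$ attached to its chain lie in $B(x,2A\rho)$. Let $\beta:=8A\rho\,\omega(x)$, and for $j$ in the chain set
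$$f_j:=\beta+\ell_{s(x)}-\ell_j,\qquad\alpha_j:=f_j(x_j).$$
By (E6) and (3.6), $f_j\ge0$ at the targets of the form $s(x_j+A\rho\nu_m)$, and $f_j(x_{j^+})\ge\alpha_{j^+}$. By (E7), $\alpha_j\le2\beta$ for the first node of the chain.

Write the targets of $j$ as $x_j+r_mv_m$, where $r_m=A\rho$, except that $r_0=|x_{j^+}-x_j|\in[h,\sqrt d\,kh]$ if $j^+$ exists. Then $|v_m-\nu_m|\le2/A$. For $A$ large, there are $\theta_m\in[\frac12,2]$ with $\sum_m\theta_mv_m=0$, and $|p|\le C\max_mp\cdot v_m$ for all $p\in\mathbb R^d$. Since $f_j$ is affine,
$$\alpha_j\sum_{m=0}^d\frac{\theta_m}{r_m}=\sum_{m=0}^d\frac{\theta_m}{r_m}f_j(x_j+r_mv_m).$$
Induction from the end of the chain gives $\alpha_j\ge0$. Hence $f_j\ge0$ at all targets of $j$. The same identity now gives
$$\alpha_{j^+}\le\alpha_j\Big(1+\sum_{m\ge1}\frac{\theta_mr_0}{\theta_0r_m}\Big)\le\alpha_j\Big(1+\frac{4d}k\Big).$$
The chain has at most $k$ nodes, so $0\le\alpha_j\le2e^{4d}\beta$ throughout. This is the first estimate.

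Nonnegativity of $f_j$ at the targets also gives $(p_j-p_{s(x)})\cdot v_m\le\alpha_j/r_m\le C\beta/h$ for all $m$. This yields the second estimate. □

## 4 Convergence

The nodes of $Z$ have negligible weight in the energy, so a bound on $U$ is not immediate. The links (E5) provide it.

**Lemma 4.1.** *Let contracts satisfy the constraints of $E_k$, with $\|q^h\|_{L^2}\le M$, and let $\epsilon>0$. If $\rho$ is small enough in terms of $\epsilon$, then*
$$\|u^h-U\|_{L^\infty(X_{2\epsilon})}+\|q^h-\nabla U\|_{L^1(X_{2\epsilon})}\le C_{\epsilon,M}\,(k^7h)^{1/2}.$$

*Proof.* We use twice the following observation. If $e$ is a unit vector with $e\cdot p=|p|$, then

$$(p'-p)\cdot(x'-x)\ge0\ \text{ and }\ x'\in B(x+2te,t)\quad\Longrightarrow\quad|p|\le3|p'|. \tag{4.1}$$

Let $t:=k^{-1/d}H/8\ge h$. Take $z\in Z_0$ with $x_z\in X_H$, and a unit vector $e$ with $e\cdot p_z=|p_z|$. If $x\in B(x_z+4te,t)$, the node $i(x)$ lies in $B(x_z+4te,2t)$ and is linked to $z$ by (E5). So $|p_z|\le3|p_{i(x)}|$, by (3.3) and (4.1). These balls have bounded overlap, and integration gives
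$$H^d\sum_{z\in Z_0,\ x_z\in X_H}|p_z|^2\le C_M\,k.$$

Now let $x\in X_\epsilon$ and $p\in\partial\hat U(x)$, with $e$ as in (4.1). The ball $B(x+\frac\epsilon2e,\frac\epsilon4)$ lies in $X_H$ and contains at least $c\epsilon^dH^{-d}$ nodes of $Z_0$. Each of them satisfies $|p|\le3|p_z|$, by monotonicity of $\partial\hat U$. Hence $\hat U$ is $C_{\epsilon,M}\sqrt k$-Lipschitz on $X_\epsilon$. Set $\Omega(x):=\operatorname{diam}\partial\hat U(B(x,7H))$. Lemma 2.1 gives

$$\sup_{X_{2\epsilon}}\Omega\le C_{\epsilon,M}\sqrt k,\qquad\int_{X_{2\epsilon}}\Omega\le C_{\epsilon,M}\sqrt k\,H. \tag{4.2}$$

Fix $x\in X_{2\epsilon}$, and let $\ell$ be an affine minorant of $\hat U$ touching it at $x$, with slope $p$. If $z\in Z_0$ and $x_z\in B(x,7H)$, then $\ell_z-\ell$ is nonnegative at $x_z$ and nonpositive at $x$. Thus $|\ell_z-\ell|\le14H\Omega(x)$ on that ball.

Let $s\in S$ with $x_s\in B(x,2A\rho)\subset B(x,H)$. Choose a unit vector $e$ with $e\cdot(p_s-p)=|p_s-p|$, and $z\in Z_0$ within $2H$ of $x_s+4He$. By (E3), $s$ and $z$ are linked. Hence $(\ell_s-\ell)(x_s)\ge-14H\Omega(x)$ and
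$$(\ell_s-\ell)(x_s)+2H|p_s-p|\le(\ell_s-\ell)(x_z)\le14H\Omega(x).$$
Therefore $|p_s-p|\le14\Omega(x)$ and $|(\ell_s-\ell)(x_s)|\le14H\Omega(x)$. In particular $\omega(x)\le28\Omega(x)$, and Lemma 3.3 yields
$$|u^h(x)-U(x)|\le CH\Omega(x)+Ch(1+|p|),\qquad|p_{i(x)}-p|\le Ck^2\Omega(x).$$
We conclude by (4.2), since $k^{5/2}H=(k^7h)^{1/2}$. □

**Theorem 4.2.** *Assume (H1) and (L1). Consider a sequence of clouds of mesh $h\to0$, integers $k=k(h)\ge1$ with $k^7h\to0$, and sets of constraints $E^h\supset E_k$. Let $u^h$, $q^h$ and $U^h$ be associated with minimizers of (3.2), with $U^h$ as in (3.5). Then (2.1) has a minimizer, and*
$$m^h(E^h)\to\min_{K_b}J.$$
*Every subsequence has a further subsequence along which, for some minimizer $\bar u$,*

1. *$u^h$ and $U^h$ converge to $\bar u$ locally uniformly;*
2. *$\nabla U^h\to\nabla\bar u$ a.e. and in $L^p_{\rm loc}(X)$ for every $p<\infty$;*
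3. *$(u^h,q^h)\to(\bar u,\nabla\bar u)$ in $L^2(X)$.*

*If the minimizer is unique, the whole sequence converges. The choice $k=\lfloor h^{-1/8}\rfloor$ and $E^h=E_k$ uses at most $(d+1+Ch^{1/8})N$ constraints.*

*Proof.* The last statement is Lemma 3.2.

*Compactness and lower bound.* Giving the same contract to all nodes is admissible, so $(u^h,q^h)$ is bounded in $L^2$. By Lemma 4.1, the convex functions $\hat U^h$ are bounded in $L^1_{\rm loc}$. Along a subsequence, $U^h$ therefore converges locally uniformly to some $\bar u$, and the gradients are locally bounded and converge a.e. With Lemma 4.1, this gives 1 and 2.

At a fixed $x\in X$, the contracts supporting $U^h$ have bounded value and gradient. By (H1), they have a cluster point, which supports $\bar u$ at $x$. So $\bar u$ is $b$-convex. By Lemma 4.1 and a further extraction, $(u^h,q^h)\to(\bar u,\nabla\bar u)$ a.e. Fatou's lemma gives $J(\bar u)\le\liminf m^h(E^h)$. In particular $\bar u\in K_b$.

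*Upper bound.* Let $v\in K_b$. We truncate it in the manner of [2, Lemma 6.1]. For large integers $M$, let $v_M$ be the supremum of the contracts $\phi\le v$ whose product satisfies $|y|\le M$. By compactness, this supremum is attained at every point. So $v_M$ is $b$-convex and $\Lambda(1+M)$-Lipschitz.

Let $x$ be a point where $v$ and all the $v_M$ are differentiable, and let $y$ be the product of a contract supporting $v$ at $x$. If $|y|\le M$, then $v_M$ and $v$ have the same value and gradient at $x$. Otherwise
$$|\nabla v_M(x)|\le\Lambda(1+|y|)\le C(1+|\nabla v(x)|).$$
Moreover, $v_M$ lies between a fixed contract and $v$. Dominated convergence gives $J(v_M)\to J(v)$.

For fixed $M$, give each node a contract supporting $v_M$ there. All $N^2$ constraints hold. The associated piecewise constant functions are bounded and converge to $(v_M,\nabla v_M)$ at each point of differentiability. Thus $\limsup m^h(E^h)\le J(v_M)$. It follows that $\bar u$ is a minimizer and that the values converge.

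*Strong convergence.* The nonnegative functions $L(x_{i(x)},u^h,q^h)+\Lambda$ converge a.e., and their integrals converge to the integral of the limit. They therefore converge in $L^1$. By (L1), $|u^h|^2+|q^h|^2$ is uniformly integrable, and 3 follows. □

*Remark 4.3.* If all constraints are kept, the function $\max_i\phi_i$ used in [2] is uniformly semiconvex, lies above $U^h$, and equals $u_i$ at $x_i$. It therefore also converges locally uniformly, and its subgradients converge a.e. and in $L^2_{\rm loc}$. With Lemma 3.1, this recovers [2, Theorem 6.5].

## 5 Rate of convergence

In the next two lemmas, the contracts satisfy the constraints of $E_k$ and $|q_i|\le R$ for all $i$. By (H1), they are then uniformly Lipschitz. Constants may depend on $R$.

### 5.1 Two estimates for admissible contracts

**Lemma 5.1.** *We have $\int_X\omega\le C\rho$.*

*Proof.* Let $r:=5A\rho$ and $P(x):=p_{s(x)}$. For $|x-x'|\le r$, the nodes $s(x)$ and $s(x')$ are linked, so
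$$\mu(x,x'):=(P(x)-P(x'))\cdot(x_{s(x)}-x_{s(x')})\ge0.$$
With integrals taken over $X\times X$, define
$$I:=r^{-d}\iint_{|x-x'|\le r}\mu,\qquad\Theta(t):=t^{-d}\iint_{|x-x'|\le t}|P(x)-P(x')|.$$
Inserting the midpoint of $x$ and $x'$ shows that $\Theta(r)\le2\Theta(r/2)$.

Replacing $x_{s(x)}-x_{s(x')}$ by $x-x'$ changes $I$ by at most $4\rho\Theta(r)$. By symmetry, the resulting integral equals
$$2r^{-d}\int_XP(x)\cdot\Big(\int_{X\cap B(x,r)}(x-x')\,dx'\Big)dx.$$
The inner integral vanishes for $x\in X_r$. Hence

$$I\le4\rho\,\Theta(r)+Cr^2. \tag{5.1}$$

For a converse inequality, let $x\in X_r$ and $x',x''\in B(x,r/2)$, and set $f:=\ell_{s(x)}-\ell_{s(x')}$. Comparing both terms with $\ell_{s(x'')}$ through (3.3), we get
$$|f(x'')|\le\mu(x,x'')+\mu(x',x'')+2\rho|\nabla f|.$$
The mean of $|f|$ on $B(x,r/2)$ is at least $c_dr|\nabla f|$, with $c_d$ depending only on $d$. So, after averaging in $x''$, the last term can be absorbed if $A$ is large. Since $\nabla f=P(x)-P(x')$, integration in $x$ and $x'$ gives
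$$\Theta(r/2)\le C_dI/r+Cr,$$
where the term $Cr$ accounts for $x\notin X_r$.

With (5.1), we obtain $\Theta(r)\le\frac{8C_d}{5A}\Theta(r)+Cr$. As $C_d$ depends only on $d$, this gives $\Theta(r)\le C\rho$ for $A$ large.

Finally, $s(x)=s$ on $X\cap B(x_s,\rho/2)$, a set of measure at least $c\rho^d$. Therefore
$$\int_X\omega\le C\rho^d\sum_{s,s'\in S,\ |x_s-x_{s'}|\le4A\rho}|p_s-p_{s'}|\le C\Theta(r).\qquad\square$$

**Lemma 5.2.** *There is a measurable function $G^*$ on $X_\rho$, with $0\le G^*\le C$, such that*
$$|u_{s(x)}-U(x)|\le C\rho+G^*(x),\qquad\int_{X_\rho}\frac{G^*}\delta\le C\rho.$$

*Proof.* Fix a chart $\Phi$, and let $M$ be a common Lipschitz constant of the $\hat\phi_i$. After extension to $\mathbb R^d$, the function $x\mapsto\hat\phi_i(x)+Me_d\cdot x$ is convex and nondecreasing in its last variable. Since $\eta$ is convex, its composition with $\Phi$ is convex and Lipschitz. Extend this composition to $\mathbb R^d$, call it $F_i$, and set $F:=\max_{z\in Z}F_z$. On the domain of the chart, $F_i-F=(\phi_i-U)\circ\Phi$.

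Let $G$ be associated by Lemma 2.1 with $F$ and the sides $a_m$ of the cells of $\Pi_t$. Let $\xi$ belong to one of these cells, and put $s:=s(\Phi(\xi))$. For each vertex $v$ of the cell, with $z=z(v)$, the links (E1) and (E4) and the Lipschitz bounds give
$$F_s(v)\le F(v)+Ch,\qquad F_z(v)\ge F(v)-Ch,\qquad F_s(\xi)\ge F_z(\xi)-C\rho.$$
Write $\xi$ as a convex combination $\sum_v\theta_vv$ of the vertices. By convexity and part 1 of Lemma 2.1,
$$F_s(\xi)\le\sum_v\theta_vF(v)+Ch\le F(\xi)+G(\xi)+Ch.$$
Similarly, for any one vertex $v$,
$$F_z(\xi)\ge2F_z(v)-F_z(2v-\xi)\ge2F(v)-F(2v-\xi)-Ch\ge F(\xi)-G(\xi)-Ch.$$
Thus $|u_s-U(\Phi(\xi))|\le G(\xi)+C\rho$. Also $G\le C$, because $F$ is Lipschitz.

The map $\Phi$ preserves Lebesgue measure, $\delta\circ\Phi\ge ct$ on $\Pi_t$, and $|\Pi_t|\le Ct$. By (3.4) and part 2 of Lemma 2.1,
$$\int_{\Pi_t}\frac G{\delta\circ\Phi}\le C\rho\,t^{2\gamma}.$$
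Define $G^*(x):=G(\Phi^{-1}(x))$, using the first box, in some fixed order, whose image contains $x$. Summing over the charts and the dyadic values of $t$ completes the proof. □

### 5.2 The error estimate

**Theorem 5.3.** *Assume (H1), (H2), (L1) and (L2). Suppose that the minimizer $\bar u$ of (2.1) is $R$-Lipschitz, and add the bounds $|q_i|\le R$ to (3.2). Suppose also that (H3) holds or, more generally, that $\bar u$ satisfies (2.3).*

*Then there is a constant $C$ such that, for every cloud of mesh $h$, every $k\ge1$ with $k^2h\le\rho_0$, and every $E\supset E_k$, the discrete minimizer satisfies*

$$|m^h(E)-J(\bar u)|+\|u^h-\bar u\|_{L^2(X)}^2+\|q^h-\nabla\bar u\|_{L^2(X)}^2\le Ck^4h. \tag{5.2}$$

*In particular, for $\varepsilon\in(0,1)$ and $h\le c\varepsilon^2$, an error $C\varepsilon^{-4}h$ is achieved with at most $(d+1+\varepsilon)N$ pairwise constraints.*

*If $Y$ is bounded, the Lipschitz hypothesis and the bounds on $q_i$ hold automatically, with $R=\max|\partial_xb|$.*

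*Proof.* The last statement is clear, and the one before it follows from (5.2) and Lemma 3.2, with $k$ of order $1/\varepsilon$. By Proposition 2.2, we may assume (2.3).

*Upper bound.* Give each node a contract supporting $\bar u$ there. This is admissible. By part 3 of Lemma 2.1, $\int_X|\nabla\bar u(x_{i(x)})-\nabla\bar u(x)|\,dx\le Ch$. Hence

$$m^h(E)\le J(\bar u)+Ch. \tag{5.3}$$

*A smooth interpolant.* Now consider the discrete minimizer. On $X_\rho$, let $\hat W$ be the convolution of $x\mapsto\ell_{s(x)}(x)$ with a smooth radial mollifier of radius $\rho$, and set $W:=\hat W-\frac\Lambda2|\cdot|^2$. Convolution preserves affine functions, so (3.6) gives
$$|\hat W(x)-\ell_{s(x)}(x)|\le C\rho\,\omega(x),\qquad|\nabla\hat W(x)-p_{s(x)}|\le C\omega(x).$$
Let $X':=X_{2A\rho}$. Since $\omega\le C$, Lemmas 3.3 and 5.1 yield

$$|u^h-W|+|u_{s(\cdot)}-W|\le C\rho\ \text{ on }X',\qquad\int_{X'}|q^h-\nabla W|\le Ck^2\rho. \tag{5.4}$$

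With Lemma 5.2, this shows that $|u^h-U|\le C$ on $X'$. Now $u^h$ is bounded in $L^2$ by (5.3), and $U$ is uniformly Lipschitz. So $|U|\le C$ on $X$, and $|u^h|\le C$ on $X'$.

*Lower bound.* Set $\mathcal E:=|u^h-\bar u|^2+|q^h-\nabla\bar u|^2$ and
$$\Delta(x):=L(x_{i(x)},u^h,q^h)-L(x,\bar u,\nabla\bar u).$$
By (L1), $\Delta\ge c\mathcal E-C$ on $X$. By (L2), on $X'$,
$$\Delta\ge c\mathcal E+\tau(u^h-\bar u)+\sigma\cdot(q^h-\nabla\bar u)-Ch.$$
Let $\chi:X\to[0,1]$ vanish outside $X'$, equal $1$ on $X_{3A\rho}$, and satisfy $|\nabla\chi|\le C/\rho$. Write
$$\mathcal L(v):=\int_X\chi\,(\tau v+\sigma\cdot\nabla v).$$
Combine the two bounds on $\Delta$ with weights $1-\chi$ and $\chi$, and use (5.4). This gives

$$m^h(E)-J(\bar u)\ge c\int_X\mathcal E+\mathcal L(U-\bar u)+\mathcal L(W-U)-Ck^2\rho. \tag{5.5}$$

The function $U$ belongs to $K_b$ and is bounded in $W^{1,\infty}$. So (2.2) gives $\mathcal L(U-\bar u)\ge-C\rho$.

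For the other term, $\chi\sigma$ is Lipschitz with compact support in $X_\rho$. Therefore
$$\mathcal L(W-U)=\int_{X'}f\,(W-U),\qquad f:=\chi\tau-\operatorname{div}(\chi\sigma).$$
We have $|f|\le C(1+|D^2\bar u|+|\nabla\chi|)$, so $|f|\le C/\delta$ by (2.3). We also have $\|f\|_{L^1}\le C$, because a Lipschitz semiconvex function on $X$ has a Hessian of finite total mass. By (5.4) and Lemma 5.2,
$$|\mathcal L(W-U)|\le C\rho\|f\|_{L^1}+C\int_{X_\rho}\frac{G^*}\delta\le C\rho.$$
Since $k^2\rho=k^4h$, (5.5) becomes
$$m^h(E)-J(\bar u)\ge c\int_X\mathcal E-Ck^4h.$$
Together with (5.3), this proves (5.2). □

*Remark 5.4.* Theorems 4.2 and 5.3 remain valid with a participation constraint $u\ge\phi_\emptyset$, where $\phi_\emptyset$ is a fixed contract, discretized as $u_i\ge\phi_\emptyset(x_i)$. It suffices to include $\phi_\emptyset$ in the maximum defining $U$, which preserves $U(x_z)=u_z$. The truncations $v_M$ are admissible for large $M$, and the competitor in Proposition 2.2 lies above $\bar u$. In particular, Theorem 4.2 applies to the regularized Rochet–Choné problem computed in [2].

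## 6 Optimality

**Theorem 6.1.** *Let $b(x,y)=x\cdot y$, and let $Y$ be a closed convex set containing $X+B(0,1)$. Consider a sequence of clouds of mesh $h\to0$, arbitrary sets of constraints $E^h$, and Lagrangians*
$$L=\tfrac12|q-q_0(x)|^2+\tfrac12|u-u_0(x)|^2.$$

1. *If $\liminf\#E^h/N<d+1$, there are smooth $u_0,q_0$ for which $\liminf m^h(E^h)<J(\bar u)$. For these data, $(u^h,q^h)$ does not converge in measure to $(\bar u,\nabla\bar u)$.*
2. *If distinct nodes are at distance at least $c_0h$, for a fixed $c_0>0$, there are smooth $u_0,q_0$ and $c>0$ such that $m^h(E^h)\le J(\bar u)-ch$ for small $h$. This holds even if all pairs are kept.*

*Proof.* For a unit vector $e$ and $\chi\in C_c^\infty(X)$, set
$$\bar u:=\tfrac12|x|^2,\qquad q_0:=x+\chi e,\qquad u_0:=\bar u+\partial_e\chi.$$
The first variation of $J$ at $\bar u$ in any direction $v$ is $-\int_X\partial_e(\chi v)=0$. So $\bar u$ is the minimizer. For $u_j=\bar u(x_j)$ and $q_j=x_j+w_j$, with $|w_j|\le1$, the constraint $(i,j)$ reads

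$$w_j\cdot(x_i-x_j)\le\tfrac12|x_i-x_j|^2. \tag{6.1}$$

*Proof of 1.* Along a subsequence, a fixed positive fraction of the nodes $j$ occur in at most $d$ constraints of the form $(i,j)$. For each such $j$, there is a unit vector $\xi_j$ with $\xi_j\cdot(x_i-x_j)\le0$ for all these $i$, because $d$ vectors cannot positively span $\mathbb R^d$.

After a further extraction, there are $e\in\{\pm e_1,\dots,\pm e_d\}$, a compact set $K\subset X$ and $\theta>0$ such that at least $\theta N$ of these nodes lie in $K$ and satisfy $\xi_j\cdot e\ge d^{-1/2}$. Take $\chi=1$ on $K$. Set $w_j=d^{-1/2}\xi_j$ at these nodes and $w_j=0$ elsewhere. Then (6.1) holds for all $(i,j)\in E^h$.

Compared with the choice $w\equiv0$, whose energy tends to $J(\bar u)$, each modified node lowers $L$ by
$$\tfrac12-\tfrac12|w_j-e|^2\ge\frac1{2d}.$$
Hence $\liminf m^h(E^h)\le J(\bar u)-\theta|X|/(2d)$. Convergence in measure would contradict Fatou's lemma.

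*Proof of 2.* The choice $w_j=\frac12c_0h\,e$ satisfies (6.1) for all pairs. Take $\chi=t\chi_0$, where $\chi_0\in C_c^\infty(X)$, $\int\chi_0=1$ and $0<t\le1$. The quadrature error for a Lipschitz function is at most $|X|h$ times its Lipschitz constant. So
$$m^h(E^h)\le J(\bar u)-\tfrac12c_0th+Ct^2h+Ch^2,$$
with $C$ independent of $t$. It remains to fix $t$ small enough. □
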